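# Bayesian Updating of a 2-monotone Prior in Finite Spaces: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coletti, Petturiti and Vantaggi stated a closed form for the lower envelope of the full conditional probabilities determined, in a finite space, by a 2-monotone prior capacity and a likelihood function. For conditioning events of positive lower probability their expression is a minimum of two ratios. We show that it is false, already for a belief function on three hypotheses. Under the original assumptions, we give a short self-contained proof of a corrected theorem. The two ratios become the first and last of an explicit list of at most $1+\lfloor n^2/4\rfloor$, where $n$ is the number of hypotheses, and the other assertions hold unchanged.

**Keywords:** Bayesian updating, full conditional probability, lower envelope, 2-monotone capacity, generalized Bayes rule.

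## 1 Introduction

A 2-monotone capacity on a finite partition $\{H_1,\dots,H_n\}$ describes a convex set of priors. Together with a likelihood function $f(E|H_i)$, it determines a set of full conditional probabilities on the algebra generated by $E$ and the $H_i$'s. When $E$ has positive lower probability, the lower posterior of a disjunction of hypotheses given $E$ is a single ratio [15,16]. The main theorem of Coletti, Petturiti and Vantaggi [2, Theorem 4] addresses every conditional event $F|K$ of the algebra, including those where $K$ has lower probability zero. Related problems are studied in [3,4] for belief functions, and in [12] for a finitely additive prior on an arbitrary partition.

Our aim is an elementary proof of that theorem. One of its assertions, however, **is false as printed**: when $K$ has positive lower probability, formula (9) of [2] can exceed the lower envelope (Example 1). We therefore prove a corrected statement (Theorem 1), with the same hypotheses and for the same conditional events. The only change is that the missing terms are inserted in that formula. We also characterize the likelihoods and conditional events for which the printed formula holds for every 2-monotone prior giving $K$ positive lower probability (Theorem 2). We know of no earlier correction.

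In [2] the null case goes through a linear program for precise priors, results on coherence, and an extension procedure from another paper. Here these are replaced by one explicit list of measures and the law of total probability. The positive case is settled by sorting $n$ affine functions. No external result is needed.

The tools are classical. Conditioning by an ordered list of measures goes back to Rényi and Krauss (see [9,5]). The greedy rule is due to Edmonds and Shapley [8,13] (see also [1]). Replacing a ratio by a parametrized difference is the device behind Dinkelbach's method [7], Lavine's algorithm [10] (see [6]) and Walley's generalized Bayes rule [14]. Following the comparisons made by an algorithm as the parameter varies is an idea of Megiddo [11]. What we add is the counterexample, the corrected formula, the range of validity of the printed one, and the short derivation.

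## 2 Framework and Notation

Let $\mathcal L=\{H_1,\dots,H_n\}$ be a partition of $\Omega$, $E$ an event, $\mathcal A=\langle\{E\}\cup\mathcal L\rangle$ and $\mathcal A^0=\mathcal A\setminus\{\emptyset\}$. Each $H_i$ consists of one or two atoms of $\mathcal A$.

**Definition 1.** A *full conditional probability* on $\mathcal A$ is a map $\tilde P:\mathcal A\times\mathcal A^0\to[0,1]$ such that, for $A,A'\in\mathcal A$ and $B\in\mathcal A^0$:

- (C1) $\tilde P(A|B)=\tilde P(A\wedge B|B)$;
- (C2) $\tilde P(\cdot|B)$ is a probability on $\mathcal A$;
- (C3) $\tilde P(A\wedge A'|B)=\tilde P(A|B)\,\tilde P(A'|A\wedge B)$ whenever $A\wedge B\ne\emptyset$.

A *likelihood function* assigns numbers $f(E|H_i)\in[0,1]$, equal to $0$ if $E\wedge H_i=\emptyset$ and to $1$ if $H_i\subseteq E$. Let $\sigma_i$ be the unique probability on $\mathcal A$ with $\sigma_i(H_i)=1$ and $\sigma_i(E)=f(E|H_i)$. In [2], $\sigma_i(A)$ is written $G_A(H_i)$. A *prior* is a probability $p$ on $\langle\mathcal L\rangle$, identified with the vector of the $p_i=p(H_i)$, and we put $P_p=\sum_i p_i\sigma_i$.

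A *2-monotone capacity* is a monotone map $\varphi:\langle\mathcal L\rangle\to[0,1]$ with $\varphi(\emptyset)=0$, $\varphi(\Omega)=1$ and
$$\varphi(A\vee B)+\varphi(A\wedge B)\ge\varphi(A)+\varphi(B).$$
*Belief functions* are the special case where $\varphi(B)$ is the total mass of the events contained in $B$, for a probability distribution of masses on the nonempty events of $\langle\mathcal L\rangle$.

Let $\mathcal P_\varphi$ be the compact set of priors $p\ge\varphi$. Let $\mathcal P$ be the set of full conditional probabilities $\tilde P$ on $\mathcal A$ that extend $f$ and whose prior, the restriction of $\tilde P(\cdot|\Omega)$ to $\langle\mathcal L\rangle$, lies in $\mathcal P_\varphi$. Its pointwise envelopes are $\underline P$ and $\overline P$, and conditioning on $\Omega$ is omitted from their notation. As in [2], set
$$L(F\wedge K)=\min\{P_p(F\wedge K):p\in\mathcal P_\varphi,\ P_p(F^c\wedge K)=\overline P(F^c\wedge K)\},$$
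$$U(F^c\wedge K)=\max\{P_p(F^c\wedge K):p\in\mathcal P_\varphi,\ P_p(F\wedge K)=\underline P(F\wedge K)\},$$
and let $I=\{i:H_i\subseteq K\}$ and $J=\{j:H_j\wedge K\ne\emptyset\}$.

Theorem 4 of [2] asserts that $\underline P(F|K)=1$ for $K\subseteq F$, and makes two claims for $K\not\subseteq F$.

**(A)** If $\underline P(K)>0$, then $\underline P(F|K)$ equals
$$\min\left\{\frac{\underline P(F\wedge K)}{\underline P(F\wedge K)+U(F^c\wedge K)},\ \frac{L(F\wedge K)}{L(F\wedge K)+\overline P(F^c\wedge K)}\right\}.\tag{1}$$

**(B)** If $\underline P(K)=0$, then $\underline P(F|K)=0$ unless $I\neq\emptyset$, every $H_j$ with $j\in J$ meets $F\wedge K$, and $F^c\wedge K\subseteq\bigvee_{i\in I}H_i$. When these three conditions hold, $\underline P(F|K)$ equals
$$\min\left\{\min_{\substack{E\wedge H_i\subseteq F\wedge K\\E^c\wedge H_i\subseteq F^c\wedge K}}f(E|H_i),\ \min_{\substack{E^c\wedge H_i\subseteq F\wedge K\\E\wedge H_i\subseteq F^c\wedge K}}\bigl(1-f(E|H_i)\bigr)\right\}.\tag{2}$$

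We prove (B) and correct (A).

## 3 Precise Prior and Likelihood Function

If $\tilde P\in\mathcal P$ has prior $p$, the axioms give $\tilde P(\cdot|H_i)=\sigma_i$ and $\tilde P(\cdot|\Omega)=P_p$. In the other direction, one construction supplies all the extensions we need. Let $u$ be the uniform probability on the atoms of $\mathcal A$, and $\delta_C$ the unit mass on an atom $C$.

**Lemma 1.** *Let $p\in\mathcal P_\varphi$ and let $C\subseteq H_i$ be an atom. For $B\in\mathcal A^0$, let $\mu_B$ be the first measure in the list*
$$P_p,\ \sigma_i,\ \delta_C,\ \sigma_1,\dots,\sigma_n,\ u$$
*that is positive on $B$. Then $P_{p,C}(A|B)=\mu_B(A\wedge B)/\mu_B(B)$ defines an element of $\mathcal P$ with prior $p$.*

*Proof.* Conditions (C1) and (C2) are clear. If $\mu_B(A\wedge B)=0$, both sides of (C3) vanish. Otherwise $\mu_{A\wedge B}=\mu_B$, and (C3) follows by cancellation. The prior is $p$ because $\mu_\Omega=P_p$. Finally, since $\sigma_i$ precedes $\delta_C$, each $\mu_{H_j}$ is $P_p$ or $\sigma_j$, and conditioning it on $H_j$ gives $\sigma_j$ in either case. □

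It follows that $\underline P(A)$ and $\overline P(A)$ are the minimum and maximum of $P_p(A)$ over $\mathcal P_\varphi$. Moreover, if $\underline P(K)>0$, then by (C3) the values $\tilde P(F|K)$, $\tilde P\in\mathcal P$, are exactly the numbers
$$R(p)=\frac{P_p(F\wedge K)}{P_p(K)}\tag{3}$$
with $p\in\mathcal P_\varphi$.

## 4 2-monotone Prior and Likelihood Function

We first recall the greedy rule [8,13], with its proof. For a permutation $\pi$, put $S_0=\emptyset$, $S_r=H_{\pi(1)}\vee\dots\vee H_{\pi(r)}$ and
$$p^\pi_{\pi(r)}=\varphi(S_r)-\varphi(S_{r-1}),\qquad r=1,\dots,n.$$

**Lemma 2.** *The prior $p^\pi$ belongs to $\mathcal P_\varphi$. It minimizes $p\cdot h=\sum_ip_ih_i$ over $\mathcal P_\varphi$ whenever $h_{\pi(1)}\ge\dots\ge h_{\pi(n)}$.*

*Proof.* Let $B\in\langle\mathcal L\rangle$. If $H_{\pi(r)}\subseteq B$, then 2-monotonicity applied to $B\wedge S_r$ and $S_{r-1}$ gives $\varphi(B\wedge S_r)-\varphi(B\wedge S_{r-1})\le p^\pi_{\pi(r)}$. For the other $r$ this difference is zero. Summing over $r$ gives $\varphi(B)\le p^\pi(B)$. The second claim follows from
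$$p\cdot h=h_{\pi(n)}+\sum_{r<n}\bigl(h_{\pi(r)}-h_{\pi(r+1)}\bigr)\,p(S_r)$$
and $p(S_r)\ge\varphi(S_r)=p^\pi(S_r)$. □

Given $F|K$, consider the affine functions
$$h_i(t)=\sigma_i(F\wedge K)-t\,\sigma_i(K),\qquad i=1,\dots,n.$$
Let $0=t_0<t_1<\dots<t_m=1$, where $t_1,\dots,t_{m-1}$ are the points of $(0,1)$ at which two non-identical $h_i$'s meet. For $k=1,\dots,m$, choose a permutation $\pi_k$ that puts the $h_i$'s in non-increasing order at the midpoint of $[t_{k-1},t_k]$, and hence on the whole of that interval. These points and permutations do not depend on $\varphi$. Put
$$p^k=p^{\pi_k},\qquad x_k=P_{p^k}(F\wedge K),\qquad y_k=P_{p^k}(F^c\wedge K).$$

**Theorem 1.** *Let $f$ be a likelihood function, $\varphi$ a 2-monotone capacity on $\langle\mathcal L\rangle$, and $F|K\in\mathcal A\times\mathcal A^0$. If $K\subseteq F$, then $\underline P(F|K)=1$. Otherwise:*

*(i) if $\underline P(K)>0$, then*
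$$\underline P(F|K)=\min_{1\le k\le m}\frac{x_k}{x_k+y_k},\tag{4}$$
*and the terms $k=1$ and $k=m$ are the two ratios in (1);*

*(ii) if $\underline P(K)=0$, then*
$$\underline P(F|K)=\begin{cases}\min_{i\in I}\sigma_i(F)&\text{if }F^c\wedge K\subseteq\bigvee_{i\in I}H_i,\\0&\text{otherwise.}\end{cases}\tag{5}$$

*Proof.* The case $K\subseteq F$ follows from (C1) and (C2).

*(i)* By Lemma 2,
$$p^k\cdot h(t)\le p\cdot h(t)=P_p(F\wedge K)-tP_p(K)\qquad\text{for }p\in\mathcal P_\varphi,\ t\in[t_{k-1},t_k].\tag{6}$$
Given $p\in\mathcal P_\varphi$, take $t=R(p)$ and $k$ with $t\in[t_{k-1},t_k]$. The right side of (6) is zero, so $R(p^k)\le R(p)$. Since every $p^k$ lies in $\mathcal P_\varphi$, this proves (4).

To identify the end terms, write $x=P_p(F\wedge K)$ and $y=P_p(F^c\wedge K)$, so that (6) reads $(1-t)x_k-ty_k\le(1-t)x-ty$. For $k=1$, taking $t=0$ gives $x_1\le x$, and taking $t=t_1$ gives $y\le y_1$ whenever $x=x_1$. Thus $x_1=\underline P(F\wedge K)$ and $y_1=U(F^c\wedge K)$. For $k=m$, taking $t=1$ and $t=t_{m-1}$ gives in the same way $y_m=\overline P(F^c\wedge K)$ and $x_m=L(F\wedge K)$.

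*(ii)* Fix $p\in\mathcal P_\varphi$ with $P_p(K)=0$.

If the inclusion in (5) fails, some atom $C\subseteq F^c\wedge K$ lies in an $H_i\not\subseteq K$. As $H_i$ has at most two atoms, $H_i\wedge K=C$. In Lemma 1, $\mu_K$ is then $\sigma_i$ or $\delta_C$. Both vanish on $F\wedge K$, so $P_{p,C}(F|K)=0$.

If the inclusion holds, then $I\neq\emptyset$, and every $\tilde P\in\mathcal P$ satisfies
$$\tilde P(F^c|K)=\sum_{i\in I}\tilde P(H_i|K)\,\sigma_i(F^c)\le\max_{i\in I}\sigma_i(F^c).$$
This bound is attained: for any $i\in I$ and any atom $C\subseteq H_i$ we have $\mu_K=\sigma_i$, so $P_{p,C}(F^c|K)=\sigma_i(F^c)$. □

*Remark 1 (formula (5) is assertion (B)).* If the inclusion in (5) fails, both give $0$. Suppose it holds, so that $I\ne\emptyset$. If some $H_j$ with $j\in J$ misses $F\wedge K$, then it meets $F^c\wedge K$. Hence $j\in I$ and $\sigma_j(F)=0$, and again both give $0$.

In the remaining case, (2) is the minimum of $\sigma_i(F)$ over those $i\in I$ for which $F\wedge H_i$ equals $E\wedge H_i$ or $E^c\wedge H_i$. Every other $i\in I$ has $H_i\subseteq F$, and so $\sigma_i(F)=1$. Not all $i\in I$ are of this last kind, because $F^c\wedge K\ne\emptyset$. So (2) and (5) agree.

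*Remark 2 (number of terms).* Let $s$ be the number of $H_i$'s that meet both $F\wedge K$ and $F^c\wedge K$. Such an $H_i$ is contained in $K$, so the corresponding $s$ functions $h_i$ all have slope $-1$. Every other $h_i$ is a non-negative multiple of $1-t$ or of $-t$. Within either group, two non-identical functions never meet in $(0,1)$. Therefore
$$m\le1+s(n-s)\le1+\lfloor n^2/4\rfloor.\tag{7}$$
For comparison, the standard search over the extreme points of $\mathcal P_\varphi$, which [2] indicates for computing $L$ and $U$, involves up to $n!$ priors.

If $\varphi$ is additive, all the $p^k$ coincide and we recover Theorem 1 of [2]. If $K\subseteq E$, $K\subseteq E^c$ or $F\in\langle\mathcal L\rangle$, then $s=0$ and $m=1$. For $\underline P(K)>0$ this gives
$$\underline P(F|K)=\frac{\underline P(F\wedge K)}{\underline P(F\wedge K)+\overline P(F^c\wedge K)},$$
which for $K=E$ is the finite case of the formula in [15,16].

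## 5 Range of Validity of the Two-Ratio Formula

By Theorem 1, when $\underline P(K)>0$ the expression (1) is an upper bound for $\underline P(F|K)$. The argument for equality in [2] is that $x/(x+y)$ increases in $x$ and decreases in $y$. This places a minimizer on the upper left boundary of the polygon of attainable pairs $(x,y)$, but not necessarily at an end of that boundary. The following example can be checked without Theorem 1.

*Example 1.* Let $n=3$, let $E$ be logically independent of $\mathcal L$, and take
$$f(E|H_1)=\tfrac12,\qquad f(E|H_2)=f(E|H_3)=\tfrac14.$$
Let $\varphi$ be the belief function with mass $\frac12$ on each of $H_1\vee H_2$ and $H_1\vee H_3$. Then $\mathcal P_\varphi$ consists of the priors with $p_2,p_3\le\frac12$. Put
$$K=E\vee H_1,\qquad F=E\wedge(H_1\vee H_2).$$
For every prior, $P_p(K)=p_1+\frac14(p_2+p_3)\ge\frac14$, so (A) applies. Moreover,
$$x=P_p(F\wedge K)=\tfrac12-\tfrac14p_2-\tfrac12p_3,\qquad y=P_p(F^c\wedge K)=\tfrac12-\tfrac12p_2-\tfrac14p_3.$$
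On $\mathcal P_\varphi$, the only minimizer of $x$ is $(0,\frac12,\frac12)$, where $x=y=\frac18$. The only maximizer of $y$ is $(1,0,0)$, where $x=y=\frac12$. So both ratios in (1) equal $\frac12$. However, the prior $(\frac12,0,\frac12)\in\mathcal P_\varphi$ gives $x=\frac14$ and $y=\frac38$, whence
$$\underline P(F|K)\le\tfrac25<\tfrac12.$$
Thus (A) is false. In Theorem 1 we have $m=3$, $t_1=\frac13$ and $t_2=\frac23$. The terms of (4) are $\frac12,\frac25,\frac12$, so $\underline P(F|K)=\frac25$.

No example has fewer hypotheses, since (7) gives $m\le2$ for $n\le2$. An expression of the form (1) also occurs in [12, Theorem 3], for a precise finitely additive prior. Example 1 lies outside that setting, and we make no claim about that result or about those of [3,4].

The last theorem determines when (A) can be used regardless of the capacity. Here $R(q)$ is defined by (3) for any prior $q$ with $P_q(K)>0$.

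**Theorem 2.** *Fix $f$ and $F|K$ with $K\not\subseteq F$. Expression (1) equals $\underline P(F|K)$ for every 2-monotone $\varphi$ with $\underline P(K)>0$ if and only if no prior $q$ satisfies*
$$P_q(K)>0\quad\text{and}\quad t_1<R(q)<t_{m-1}.$$
*If such a $q$ exists, then (A) fails for some belief functions arbitrarily close to $q$.*

*Proof.* If there is no such $q$, we can always take $k\in\{1,m\}$ in the proof of (4), so (1) is exact.

Conversely, given such a $q$, let $|B|$ be the number of $H_i$'s contained in $B\in\langle\mathcal L\rangle$, and put
$$\varphi(B)=(1-\varepsilon)\,q(B)+\varepsilon\,|B|^2/n^2,\qquad 0<\varepsilon<1.$$
This is a belief function, with mass $(1-\varepsilon)q_i+\varepsilon/n^2$ on $H_i$ and mass $2\varepsilon/n^2$ on $H_i\vee H_j$ for $i<j$. Every $p\in\mathcal P_\varphi$ has $p_i\ge(1-\varepsilon)q_i$, so $\mathcal P_\varphi$ shrinks to $\{q\}$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, we have $\underline P(K)>0$ and $\lambda=\underline P(F|K)\in(t_1,t_{m-1})$.

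Here $p^\pi_{\pi(r)}=(1-\varepsilon)q_{\pi(r)}+\varepsilon(2r-1)/n^2$, so Lemma 2 gives
$$\Phi(t):=\min_{p\in\mathcal P_\varphi}p\cdot h(t)=(1-\varepsilon)\,q\cdot h(t)+\frac{\varepsilon}{n^2}\sum_{i,j=1}^n\min\{h_i(t),h_j(t)\}.$$
All the summands are concave, and at each of $t_1,\dots,t_{m-1}$ at least one has a corner. So $\Phi$ is concave, and it is affine neither on $[0,\lambda]$ nor on $[\lambda,1]$. Also $\Phi(\lambda)=0$, because $p\cdot h(\lambda)=P_p(K)(R(p)-\lambda)$.

Suppose $R(p^1)=\lambda$. Then the affine function $p^1\cdot h(t)$, which dominates $\Phi$, agrees with $\Phi$ at $0$ and at $\lambda$. By concavity they agree on $[0,\lambda]$, a contradiction. The same argument on $[\lambda,1]$ excludes $R(p^m)=\lambda$. Hence both ratios in (1) exceed $\lambda$. □

## References

1. Chateauneuf, A., Jaffray, J.-Y.: Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. Math. Soc. Sci. 17(3), 263–283 (1989)
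2. Coletti, G., Petturiti, D., Vantaggi, B.: Bayesian updating under incomplete or imprecise information in finite spaces. In: Grzegorzewski, P., et al. (eds.) Strengthening Links between Data Analysis and Soft Computing. AISC, vol. 315. Springer, doi: 10.1007/978-3-319-10765-3_9
3. Coletti, G., Petturiti, D., Vantaggi, B.: Bayesian inference: the role of coherence to deal with a prior belief function. Stat. Meth. and App. 23, 519–545 (2014)
4. Coletti, G., Petturiti, D., Vantaggi, B.: Bayesian inference under ambiguity: conditional prior belief functions. In: Proc. of ISIPTA '17. PMLR, vol. 62, pp. 73–84 (2017)
5. Coletti, G., Scozzafava, R.: Probabilistic Logic in a Coherent Setting. Kluwer, Dordrecht (2002)
6. Cozman, F.: Alternatives to Lavine's algorithm for calculation of posterior bounds given convex sets of distributions. Tech. Rep. CMU-RI-TR-97-38, Carnegie Mellon University (1997)
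7. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. 13(7), 492–498 (1967)
8. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
9. Krauss, P.H.: Representation of conditional probability measures on Boolean algebras. Acta Math. Acad. Sci. Hung. 19, 229–241 (1968)
10. Lavine, M.: Sensitivity in Bayesian statistics: the prior and the likelihood. J. Am. Stat. Assoc. 86, 396–399 (1991)
11. Megiddo, N.: Combinatorial optimization with rational objective functions. Math. Oper. Res. 4(4), 414–424 (1979)
12. Petturiti, D., Vantaggi, B.: Envelopes of conditional probabilities extending a strategy and a prior probability. Int. J. of Approx. Reas. (2017); theorem numbering as in arXiv:1602.07751
13. Shapley, L.S.: Cores of convex games. Int. J. of Game Theory 1, 11–26 (1971)
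14. Walley, P.: Statistical Reasoning with Imprecise Probabilities. Chapman and Hall, London (1991)
15. Wasserman, L.A.: Prior envelopes based on belief functions. Ann. of Stat. 18(1), 454–464 (1990)
16. Wasserman, L.A., Kadane, J.B.: Bayes' theorem for Choquet capacities. Ann. of Stat. 18(3), 1328–1339 (1990)
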